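# Adaptive bias correction for the stable tail dependence function with an unknown compact set of bias exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing bias corrections for the stable tail dependence function remove one power term. We allow the bias to be a mixture of powers $t^\rho$, with $\rho$ in an unknown compact subset $E$ of the open left half-plane, plus a remainder $O(t^{-\sigma})$ with $\sigma>0$ unknown. For independent observations with continuous margins, we construct a single rank-based estimator whose error is at most $n^{-\omega/2+o(1)}$ at every such distribution. Here $\omega$ is a harmonic measure determined by $(E,\sigma)$. If $E$ is real, or more generally symmetric and vertically convex, and smoothness conditions hold, the associated bias correction satisfies the limit theorem of Beirlant *et al.* (2016) for all intermediate $k\le n^\kappa$ with $\kappa<\omega$. No estimator has rate $\sqrt k$ throughout the model if $k/n^\omega$ is unbounded. The adaptation is pointwise in the distribution, and we show that uniform adaptation can cost a power of $n$.

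**Keywords:** Multivariate extremes, stable tail dependence function, bias correction, adaptive estimation.

**AMS Subject classification:** 62G05, 62G20, 62G32.

## 1 Introduction and notations

A flood defence or an insurance portfolio is most at risk when several quantities are large together. The stable tail dependence function describes such events. It has to be estimated from the largest observations, and bias limits how many of them can be used. This paper asks how many can be used when the form of the bias is unknown.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a vector in $\mathbb R^d$, $d\ge2$, with cdf $F$ and continuous margins $F_j$. Put $U^{(j)}=1-F_j(X^{(j)})$ and let $C$ be the cdf of $(U^{(1)},\dots,U^{(d)})$, a copula. Define
$$L_t(\mathbf x)=t\,\mathbb P\big(U^{(j)}\le x_j/t\text{ for some }j\big),\qquad L(\mathbf x)=\lim_{t\to\infty}L_t(\mathbf x).$$
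The limit $L$, assumed to exist, is the stable tail dependence function. We write $L_t^C$ and $L^C$ when the copula varies. The function $L_t$ is nondecreasing and 1-Lipschitz in each coordinate, and
$$L_t(a\mathbf x)=aL_{t/a}(\mathbf x).\tag{1}$$
It is therefore enough to impose conditions on $[0,1]^d$, where $\|\cdot\|$ denotes the supremum norm. The empirical estimator of Huang (1992) is
$$\widehat L_k(\mathbf x)=\frac1k\sum_{i=1}^n\mathbb 1\big\{U_i^{(j)}\le U^{(j)}_{[kx_j],n}\text{ for some }j\big\},$$
with order statistics $U^{(j)}_{m,n}$ and $U^{(j)}_{0,n}=0$. It depends only on the ranks. A sequence $k=k_n\in\{1,\dots,n\}$ is intermediate if $k\to\infty$ and $k/n\to0$.

If all that is known is $\|L_t-L\|=O(t^{-\sigma})$, the best rate is $n^{-\sigma/(1+2\sigma)}$ (Drees and Huang, 1998). Fougères *et al.* (2015) and Beirlant *et al.* (2016) correct the bias under the following assumption.

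**Third order condition:** Uniformly on compact sets,
$$L_t=L+\alpha(t)M+\alpha(t)\beta(t)\{N+o(1)\}.\tag{2}$$
Here $\alpha,\beta>0$ are regularly varying with indices $\rho,\rho'<0$, the functions $M,N$ are continuous, and $M\not\equiv0$ is homogeneous of order $1-\rho$.

Theorem 2 of Beirlant *et al.* (2016) gives a centered Gaussian limit at rate $\sqrt k$. It assumes (2), smoothness of $L$ and $M$, and two intermediate sequences $k=o(\bar k)$, each satisfying $\sqrt k\,\alpha(n/k)\to\infty$ and $\sqrt k\,\alpha(n/k)\beta(n/k)\to0$.

Later work has addressed robustness (Escobar-Bach *et al.*, 2017), the estimation of $\rho$ (Zou, 2022) and the uncorrected estimator in high dimension (Bücher *et al.*, 2026). For the univariate tail index, Zhou (2026) removes finitely many power terms. To our knowledge, no earlier correction of $\widehat L_k$ removes a continuum of them. This case is not exotic: a Gaussian copula component already puts a logarithm into $\alpha$ and violates (2).

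We replace (2) by the condition below. Throughout, $\sigma>0$, and $E$ is a compact subset of $\{\operatorname{Re}\rho<0\}$ that is symmetric about the real axis.

**Condition $S(E,\sigma)$:** There are $A<\infty$ and complex measures $M_{\mathbf x}$ on $E$, of total variation at most $A$, such that
$$\Big|L_t(\mathbf x)-L(\mathbf x)-\int_Et^\rho M_{\mathbf x}(d\rho)\Big|\le At^{-\sigma},\qquad t\ge1,\ \mathbf x\in[0,1]^d.\tag{3}$$
The copulas satisfying (3) form the class $\mathcal S(E,\sigma,A)$.

We call $E$ *solid* if it contains the segment joining each of its points to its conjugate. Real sets are solid. The relevant exponent is the harmonic measure
$$\omega(E,\sigma)=\mathbb P\Big(\text{planar Brownian motion from }0\text{ hits }\{\operatorname{Re}\zeta=\tfrac12\}\text{ before }E\cup\{\operatorname{Re}\zeta=-\sigma\}\Big).$$

Several of our tools come from elsewhere.

- Estimating the bias at a higher level than the target follows Caeiro *et al.* (2009) and Beirlant *et al.* (2016).
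- Harmonic measure is the classical exponent of stable analytic continuation (Trefethen, 2020). Brown and Grabovsky (2024) obtain an arcsine exponent for a related deterministic problem about mixtures of exponentials.
- The duality between linear estimators and two-point bounds, and its combination with complex analysis, are in Donoho and Liu (1991) and Polyanskiy and Wu (2019).
- Eliminating closed hypotheses in a fixed order goes back to Cover (1973) and Dembo and Peres (1994). The majority vote over blocks is from Nemirovski and Yudin (1983).

Section 2 contains the estimators and the main results, and Section 3 treats two examples. Proofs are in the Appendix.

## 2 Estimators and asymptotic properties

We first compute $\omega$ in two cases and relate (2) to (3).

**Proposition 1.** *(i) If $E$ is finite, then $\omega(E,\sigma)=2\sigma/(1+2\sigma)$. This value is an upper bound for every $E$.*

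*(ii) For $0<\tau<\sigma$ and $\lambda=\pi/(2+4\sigma)$,*
$$\omega([-\sigma,-\tau],\sigma)=\frac2\pi\arccos\frac{\sin\lambda}{\sin((1+2\tau)\lambda)}\ \xrightarrow[\sigma\to\infty]{}\ \frac2\pi\arccos\frac1{1+2\tau}.$$

*(iii) Under (2), $\|L_t-L-at^\rho M\|=O(\alpha(t)\beta(t))$ for some $a>0$. Hence $S(\{\rho\},\sigma)$ holds for every $\sigma<|\rho+\rho'|$.*

When $(E,\sigma)$ is known, a weighted sum of empirical estimators suffices. Let $w\in\mathbb R^n$ minimise the convex, data-free criterion
$$Q(w)=\sup_{\rho\in E}\Big|\sum_{m=1}^nw_m(n/m)^\rho\Big|+\sum_{m=1}^n|w_m|\big\{m^{-1/2}+(m/n)^\sigma\big\}$$
subject to $\sum w_m=1$.

**Proposition 2.** *Let $\omega=\omega(E,\sigma)$ and $\gamma,A>0$. There is a constant $c$ such that, for all $n\ge2$ and $C\in\mathcal S(E,\sigma,A)$,*
$$\mathbb P\Big(\Big\|\sum_mw_m\widehat L_m-L\Big\|>c\,n^{-\omega/2+\gamma}\Big)\le\frac1n.$$

We now drop the knowledge of $(E,\sigma)$. The idea is to fit a whole copula and read both $L$ and the bias from it.

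Fix intermediate sequences $k=o(\bar k)$. Fix also any countable list $G^{1},G^2,\dots$ of competing estimators, where $G^i_m$ is a bounded function on $[0,1]^d$ determined by the ranks of a sample of size $m$. Take $J=\lceil\log^2n\rceil$ disjoint blocks of $m_n=[n/J]$ observations. Let $\mathcal R_n$ be the set of copulas $C'$ for which $L^{C'}$ exists and the following hold.

- **(R1)** $\|\widehat L_m-L^{C'}_{n/m}\|\le m^{-1/2}\log^2n$ for $m=1,\dots,n$.
- **(R2)** $\|\widehat L_{\bar k}-L^{C'}_{n/\bar k}\|\le(k\bar k)^{-1/4}$.
- **(R3)** For each $i\le n$, the empirical cdf of the $J$ block values of $\|G^i_{m_n}-L^{C'}\|$ is uniformly within $1/10$ of the cdf of this variable under $C'$.

Next, enumerate as $\mathcal M_1,\mathcal M_2,\dots$ the following classes of copulas, where $A,i$ are positive integers and $\sigma',\kappa$ are positive rationals.

- $\mathcal S(E',\sigma',A)$, where $E'$ is a finite union of closed discs in $\{\operatorname{Re}\rho<0\}$ with rational centres and radii. Symmetry is not required here.
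- $\mathcal N(A)$: there are $\rho\in[-A,-1/A]$ and a real function $M$ with $\|M\|\le A$ such that $\|L_t-L-t^\rho M\|\le A\bar k_n^{-1/2}$ for all $n$ and all $t\ge n/\bar k_n$.
- $\mathcal T(i,\kappa,A)$: $\|L_t-L\|\le At^{-1/A}$ for all $t\ge1$, and $\mathbb P(\|G^i_m-L\|\le Am^{-\kappa/2})\ge3/4$ for all $m$.

Put $\mathcal R_{n,0}=\mathcal R_n$ and, for $l=1,\dots,n$,
$$\mathcal R_{n,l}=\begin{cases}\mathcal R_{n,l-1}\cap\mathcal M_l&\text{if this set is not empty},\\ \mathcal R_{n,l-1}&\text{otherwise.}\end{cases}$$
Choose $\widehat C\in\mathcal R_{n,n}$ as a function of the ranks, taking the independence copula if $\mathcal R_n=\emptyset$. The ranks take finitely many values, so any such choice is measurable. Set
$$\check L_t=L_t^{\widehat C},\qquad\check L=L^{\widehat C}.$$
In particular $\check L$ is a genuine stable tail dependence function.

Constraint (R2) and the classes $\mathcal N$ serve only for Theorem 2(b). Constraint (R3) and the classes $\mathcal T$ serve only for Theorem 1(iii). Either pair can be omitted, and without the first pair $\check L$ involves no threshold.

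**Theorem 1.** *Let $\gamma>0$.*

*(i) For every $(E,\sigma)$ such that $S(E,\sigma)$ holds, $\|\check L-L\|=O_{\mathbb P}(n^{-\omega(E,\sigma)/2+\gamma})$.*

*(ii) If moreover $E$ is solid, the same bound holds for $\sup_{t\ge1}\|\check L_t-L_t\|$.*

*(iii) Suppose that $\|L_t-L\|=O(t^{-\tau})$ for some $\tau>0$. If $\|G^i_n-L\|=O_{\mathbb P}(n^{-\kappa/2})$ for some $i$ and $\kappa>0$, then $\|\check L-L\|=O_{\mathbb P}(n^{-\kappa/2+\gamma})$.*

By (iii), at each distribution with polynomially decaying bias, $\check L$ matches the rate exponent of every listed estimator. Any published rank-based method with a fixed tuning rule may be put on the list.

Our bias-corrected estimator is
$$\overline L_k(\mathbf x)=\widehat L_k(\mathbf x)-\big\{\check L_{n/k}(\mathbf x)-\check L(\mathbf x)\big\}.$$
Let $W_L$ be the continuous centered Gaussian process with covariance $L(\mathbf x)+L(\mathbf y)-L(\mathbf x\vee\mathbf y)$. With $\mathbf e_j$ the $j$th unit vector, put
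$$Z_L(\mathbf x)=W_L(\mathbf x)-\sum_{j=1}^d\partial_jL(\mathbf x)W_L(x_j\mathbf e_j).$$
In place of the differentiability of $M$, we use the following assumption.

**Lipschitz condition:** For each $j$ and $\eta>0$, the map $x_j\mapsto M_{\mathbf x}$ in (3) is Lipschitz in total variation on $[\eta,1]$, uniformly in the other coordinates.

**Theorem 2.** *Assume that each $\partial_jL$ exists and is continuous on $\{x_j>0\}$, and that one of the following holds.*

*(a) For some solid $E$ and some $\sigma$, Condition $S(E,\sigma)$ and the Lipschitz condition hold, and $k=O(n^\kappa)$ with $\kappa<\omega(E,\sigma)$.*

*(b) Condition (2) holds and $\sqrt{\bar k}\,\alpha(n/\bar k)\beta(n/\bar k)=O(1)$.*

*Then, for every $T>0$,*
$$\sqrt k\,(\overline L_k-L)\xrightarrow{d}Z_L\qquad\text{in }\ell^\infty([0,T]^d).$$

**Corollary 1.** *Let $K\ge0$ be continuous on $[0,1]$, with integral one and $K(u)=O(u^\varepsilon)$ for some $\varepsilon>0$. Let $a_j=j/(k+1)$. Under the assumptions of Theorem 2,*
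$$\sqrt k\left\{\frac{\sum_{j=1}^kK(a_j)a_j^{-1}\overline L_k(a_j\mathbf x)}{\sum_{j=1}^kK(a_j)}-L(\mathbf x)\right\}\xrightarrow{d}\int_0^1K(u)u^{-1}Z_L(u\mathbf x)\,du\qquad\text{in }\ell^\infty([0,T]^d).$$

This is the limit in Theorem 2 of Beirlant *et al.* (2016). Case (b) covers every distribution and every pair $(k,\bar k)$ allowed there. Case (a) is the extension: it needs no second or third order limit, and its range of $k$ grows with whatever further structure the bias has. In both cases $\check L$ is more accurate than $\overline L_k$, while $\overline L_k$ supplies a limit law for inference.

The exponent $\omega$ cannot be improved, even with $(E,\sigma)$ and the margins known. Let $\mathbf x_0=\mathbf e_1+\mathbf e_2$.

**Theorem 3.** *Let $\omega=\omega(E,\sigma)$, and let $Y_n$ be any estimator of $L(\mathbf x_0)$.*

*(i) Suppose $\limsup k/n^\omega=\infty$. Then there is a fixed distribution at which $\sqrt k\{Y_n-L(\mathbf x_0)\}$ is not tight. It has uniform margins and satisfies $S(E,\sigma)$, the Lipschitz condition and the smoothness assumption on $L$ in Theorem 2.*

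*(ii) Suppose $E=E_1\cup E_2$ with $E_1,E_2$ compact and symmetric. There are $A,c>0$ such that, for all $n$,*
$$\sup_{C\in\mathcal S(E_1,\sigma,A)\cup\mathcal S(E_2,\sigma,A)}\mathbb P\big(|Y_n-L(\mathbf x_0)|\ge cn^{-\omega/2}\big)\ge\tfrac14.$$

For two disjoint nondegenerate intervals in $(-\sigma,0)$ we have $\omega(E_1\cup E_2,\sigma)<\min_l\omega(E_l,\sigma)$. Indeed, Brownian motion can hit either interval, avoid the other and exit on the right. So uniform adaptation costs a power of $n$, as it can for other convex classes (Cai and Low, 2005). By Theorem 1, adaptation at each fixed distribution costs nothing in the exponent.

Three limitations should be kept in mind. Theorems 1 and 2 are pointwise in $F$, like the theorem they extend. The copula $\widehat C$ is a mathematical construction, for which we give no efficient algorithm. Sequences $k=n^{\omega+o(1)}$ are covered only as far as Theorems 2(b) and 3(i) apply.

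## 3 Examples

**The symmetric logistic model.** Let $F$ be the extreme value distribution with $L(\mathbf x)=(\sum x_j^{1/s})^s$, $0<s<1$. Here $\rho=\rho'=-1$ (Fougères *et al.*, 2015), so the earlier theorem requires $k=o(n^{4/5})$. With $z=1/t$ and $f(z)=-z^{-1}\log(1-z)$,
$$L_t(\mathbf x)=z^{-1}\Big[1-\exp\Big\{-z\Big(\sum_jx_j^{1/s}f(zx_j)^{1/s}\Big)^s\Big\}\Big].$$
On a small disc around $z=0$, $f^{1/s}$ stays within $1/2$ of $1$. The right-hand side is therefore analytic and bounded on that disc, uniformly in $\mathbf x$. The same is true of its derivative in $x_j$ for $x_j\ge\eta$.

Cauchy's estimates give $S(\{-1,\dots,-q\},q+1)$ and the Lipschitz condition for every $q$. Hence $\check L$ has error $n^{-1/2+o(1)}$, and Theorem 2 holds for all intermediate $k\le n^\kappa$ with $\kappa<1$.

**A Gaussian component.** Let $d=2$. Let the copula of $F$ be a mixture, with positive weights, of the logistic copula and the Gaussian copula $C_\theta$ with correlation $\theta\in(0,1)$. Put $\tau=(1-\theta)/(1+\theta)$. By Ledford and Tawn (1997),
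$$\|L_t-L\|\asymp tC_\theta(1/t,1/t)\asymp t^{-\tau}(\log t)^{-\theta/(1+\theta)}.$$
By Proposition 1(iii), condition (2) fails, so the earlier theorem does not apply. The bias of $\widehat L_k$ restricts $k$ to $n^{2(1-\theta)/(3-\theta)+o(1)}$.

**Proposition 3.** *For this mixture, Theorem 2(a) applies to every intermediate $k=O(n^\kappa)$ with*
$$\kappa<\frac2\pi\arccos\frac{1+\theta}{3-\theta}.$$

For $\theta=1/3$ the admissible exponent rises from $1/2$ to $2/3$. For $\theta=0.9$ it rises from about $0.095$ to about $0.280$.

## 4 Appendix: Proofs

We write $\lesssim$ for an inequality up to a constant that does not depend on $n,\epsilon,v,\mathbf x$. We write $E^\eta$ for the closed $\eta$-neighbourhood of $E$.

We use the two-constants theorem in the following form (see Ransford, 1995, Section 4.3). Let $D$ be an open subset of a vertical strip, and let $H$ be analytic near $\overline D$ and bounded on $\overline D$. If $B$ is the exit point from $D$ of Brownian motion started at $\zeta\in D$, then
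$$\log|H(\zeta)|\le\mathbb E\log|H(B)|.\tag{4}$$

### 4.1 Proof of Proposition 1

(i) Planar Brownian motion does not hit points. Its real part reaches $1/2$ before $-\sigma$ with probability $\sigma/(\sigma+1/2)$.

(ii) The function
$$\zeta\mapsto\arcsin\frac{\sin((1-2\zeta)\lambda)}{\sin((1+2\tau)\lambda)}$$
maps $\{-\sigma<\operatorname{Re}\zeta<1/2\}\setminus E$ conformally onto $\{0<\operatorname{Re}z<\pi/2\}$. The line $\operatorname{Re}\zeta=1/2$ goes to the imaginary axis, and the rest of the boundary goes to $\operatorname{Re}z=\pi/2$. Conformal invariance gives the formula.

(iii) Take $\mathbf x$ with $M(\mathbf x)\ne0$ and insert (2) into $L_{2t}(\mathbf x)=2L_t(\mathbf x/2)$. This shows that $a(t)=t^{-\rho}\alpha(t)$ satisfies $a(2t)=a(t)\{1+O(\beta(t))\}$. By Potter's bounds, $\sum_{j\ge0}\beta(2^jt)=O(\beta(t))$. Hence, for large $t$, the sequence $a(2^jt)$ has a positive limit equal to $a(t)\{1+O(\beta(t))\}$. The limit does not depend on $t$ because $a(\cdot)$ is slowly varying. Substituting in (2) proves the claim. ∎

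### 4.2 Three lemmas

**Lemma 1.** *There is a constant $c_d$ such that, for every copula and $n\ge2$, with probability at least $1-1/n$,*
$$\|\widehat L_m-L_{n/m}\|\le c_d\,m^{-1/2}\log n,\qquad m=1,\dots,n.$$

*Proof.* Let $N(\mathbf y)=\#\{i:nU_i^{(j)}\le y_j\text{ for some }j\}$. It is binomial with mean $L_n(\mathbf y)\le|\mathbf y|_1$. Apply Bernstein's inequality on the grid $\{0,\dots,n\}^d$, and extend by monotonicity and the Lipschitz property. With probability at least $1-1/n$,
$$|N(\mathbf y)-L_n(\mathbf y)|\lesssim(|\mathbf y|_1\log n)^{1/2}+\log n\qquad\text{for all }\mathbf y\in[0,n]^d.$$
Take $y_j=nU^{(j)}_{[mx_j],n}$. Since $N(y_j\mathbf e_j)=[mx_j]$ and $L_n(y_j\mathbf e_j)=y_j$, we get first $y_j\lesssim m+\log n$ and then $|y_j-mx_j|\lesssim\sqrt m\log n$. Finally, $m\widehat L_m(\mathbf x)=N(\mathbf y)$ and $mL_{n/m}(\mathbf x)=L_n(m\mathbf x)$. ∎

**Lemma 2.** *For any intermediate $k$, $\|\widehat L_k-L_{n/k}\|=O_{\mathbb P}(k^{-1/2})$.*

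*Suppose in addition that $L$ is smooth as in Theorem 2, and put $B_n=L_{n/k}-L$. Suppose that for all $j$, $\eta>0$ and $R<\infty$,*
$$\sqrt k\,\sup|B_n(\mathbf x)-B_n(\mathbf y)|\to0,\tag{5}$$
*where $\mathbf x,\mathbf y\in[0,T+1]^d$ differ only in coordinate $j$, with $x_j,y_j\ge\eta$ and $|x_j-y_j|\le R/\sqrt k$. Then $\sqrt k(\widehat L_k-L_{n/k})\xrightarrow{d}Z_L$ in $\ell^\infty([0,T]^d)$.*

*Proof.* Let $W_n(\mathbf x)=\sqrt k\{N(k\mathbf x)/k-L_{n/k}(\mathbf x)\}$. The existence of $L$ implies $W_n\xrightarrow{d}W_L$ in $\ell^\infty([0,T+1]^d)$. This is the standard limit theorem for the tail empirical process; it follows from Theorem 19.28 of van der Vaart (1998), and see also Section 7.2 of de Haan and Ferreira (2006).

Put $S_j=(n/k)U^{(j)}_{[kx_j],n}$ and $D_j=\sqrt k(S_j-x_j)$. With probability tending to one, $S_j\le T+1$ for all $x_j\le T$. From $N(kS_j\mathbf e_j)=[kx_j]$ we get $D_j=-W_n(S_j\mathbf e_j)+O(k^{-1/2})$. By asymptotic equicontinuity, uniformly in $\mathbf x$,
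$$D_j=-W_n(x_j\mathbf e_j)+o_{\mathbb P}(1)$$
and
$$\sqrt k(\widehat L_k-L_{n/k})(\mathbf x)=W_n(\mathbf x)+\sqrt k\{L_{n/k}(\mathbf S)-L_{n/k}(\mathbf x)\}+o_{\mathbb P}(1).$$
The Lipschitz property now gives the first claim.

For the second, pass from $\mathbf x$ to $\mathbf S$ one coordinate at a time. If $x_j>2\eta$, the $j$th increment of $\sqrt kL_{n/k}$ equals $\partial_jL(\mathbf x)D_j+o_{\mathbb P}(1)$, by (5) and the uniform continuity of $\partial_jL$ on $\{x_j\ge\eta\}$.

If $x_j\le2\eta$, this increment and $\partial_jL(\mathbf x)D_j$ are both bounded by $\sup_{x_j\le2\eta}|D_j|$. That bound tends to zero in probability as $n\to\infty$ and then $\eta\downarrow0$, because $W_L$ is continuous and $W_L(\mathbf 0)=0$. ∎

The third lemma tolerates a small error in $(E,\sigma)$. This is what allows countably many classes to serve all pairs $(E,\sigma)$.

**Lemma 3.** *Let $\omega=\omega(E,\sigma)$ and $0<\gamma<\omega$. There is $\eta>0$ with the following property. Let*
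$$g(v)=c+\int e^{\rho v}\nu(d\rho)+r(v),\qquad v\ge0,$$
*where $\nu$ is a complex measure on $E^\eta$ of total variation at most one, and $r$ is measurable with $|r(v)|\le e^{-(\sigma-\eta)v}$. Suppose $|g(v)|\le\epsilon e^{v/2}$ for all $v\ge0$, with $0<\epsilon\le1$. Then $|c|\lesssim\epsilon^{\omega-\gamma}$. If $E$ is solid, then also $\sup_v|g(v)|\lesssim\epsilon^{\omega-\gamma}$.*

*Proof.* Take $\eta<\sigma/2$ so small that $E^{2\eta}\subset\{\operatorname{Re}\zeta<0\}$, and put
$$D=\{-\sigma+2\eta<\operatorname{Re}\zeta<\tfrac12+\eta\}\setminus E^{2\eta}.$$
Let $h_\eta(\zeta)$ be the probability that Brownian motion from $\zeta$ leaves $D$ through the right-hand line.

Consider a path in the event defining $\omega$. Almost surely it passes strictly beyond $\operatorname{Re}\zeta=1/2$ immediately after reaching that line. Up to that moment it stays at a positive distance from $E\cup\{\operatorname{Re}\zeta=-\sigma\}$. Therefore
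$$h_\eta(0)\uparrow\omega\qquad\text{as }\eta\downarrow0.\tag{6}$$
Fix $\eta$ with $h_\eta(0)\ge\omega-\gamma/2$, and write $\epsilon_*=\epsilon^{h_\eta(0)}$.

For $\operatorname{Re}\zeta>0$, the Laplace transform of $g$ is $c/\zeta+P(\zeta)$, where
$$P(\zeta)=\int\frac{\nu(d\rho)}{\zeta-\rho}+\int_0^\infty r(v)e^{-\zeta v}dv.$$
The function $P$ is analytic near $\overline D$ and bounded by $2/\eta$ on $\overline D$. Also $|c|\le|g(0)|+2\le3$. Thus
$$H(\zeta)=\frac{c+\zeta P(\zeta)}{\zeta+\sigma+1}$$
satisfies $|H|\lesssim1$ on $\overline D$. On the right-hand line, $|H|\le\epsilon/\eta$ by the assumption on $g$. By (4), $|H(\zeta)|\lesssim\epsilon^{h_\eta(\zeta)}$. At $\zeta=0$ this gives $|c|\lesssim\epsilon_*$, which is the first claim.

Now let $E$ be solid, so that $E^{2\eta}$ is solid too. We claim that $h_\eta(iy)\ge h_\eta(0)$ for real $y$. Run a Brownian motion from $iy$ and its mirror image in the line $\operatorname{Im}\zeta=y/2$ until they meet, and let them coincide afterwards. They have the same real part, and the one started at $0$ is never farther from the real axis. So whenever the first lies in $E^{2\eta}$, the second does too. This proves the claim, and it follows that
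$$|P(iy)|\lesssim\min\{1,\ \epsilon_*(1+1/|y|)\}.$$

The function $P(iy)$ is the Fourier transform of the integrable function $b=(g-c)\mathbb 1_{[0,\infty)}$. Take an integer $q\ge4/\gamma$ and $\phi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,q-1$. With $\delta=\epsilon^{\gamma/4}$, put
$$b_\delta(v)=\int b(v+\delta u)\phi(u)\,du.$$
Apply Fourier inversion and split the integral at $|y|=\epsilon_*$ and $|y|=1$. This gives
$$|b_\delta(v)|\lesssim\epsilon_*\{1+\log(1/\epsilon_*)+1/\delta\}\lesssim\epsilon^{\omega-\gamma}.$$
The integral term of $g$ has a bounded $q$th derivative on $[0,\infty)$. Hence $|b(v)-b_\delta(v)|\lesssim\delta^q+e^{-(\sigma-\eta)v}$ for $v\ge0$, where $\delta^q\le\epsilon$. Using the assumption on $g$ once more,
$$|g(v)|\lesssim\epsilon^{\omega-\gamma}+\min\{e^{-(\sigma-\eta)v},\epsilon e^{v/2}\}.$$
The minimum is at most $\epsilon^{(\sigma-\eta)/(\sigma-\eta+1/2)}$. This is at most $\epsilon_*$, by the computation in Proposition 1(i). ∎

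### 4.3 Proof of Proposition 2

Let $V=\min\{Q(w):\sum w_m=1\}$. Taking $w_n=1$ shows $V\le3$. By (3) and Lemma 1, the error is at most $(A+c_d\log n)V$ with probability at least $1-1/n$. It remains to bound $V$.

We have $V|\sum w_m|\le Q(w)$ for all $w\in\mathbb R^n$. By the Hahn–Banach and Riesz theorems, there is a measure $\nu$ on $E$ of total variation at most one such that $f(v)=V-\operatorname{Re}\int e^{\rho v}\nu(d\rho)$ satisfies
$$|f(\log(n/m))|\le m^{-1/2}+(m/n)^\sigma,\qquad m=1,\dots,n.$$
The function $f$ is bounded and Lipschitz, uniformly in $n$, and $\log\{(m+1)/m\}\le m^{-1/2}$. Hence
$$|f(v)|\le c'n^{-1/2}e^{v/2}+e^{-\sigma v}\qquad\text{for all }v\ge0.$$
Put $r=-\operatorname{sign}(f)\min(|f|,e^{-\sigma v})$. Since $E$ is symmetric, Lemma 3 applies to $g=f+r$ and gives $V\lesssim n^{-(\omega-\gamma)/2}$. ∎

### 4.4 Proof of Theorem 1

Give the set of copulas the metric $\|L^C_1-L_1^{C'}\|$. It metrises weak convergence, and $C\mapsto L^C_t$ is continuous for each $t$.

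*Step 1: every $\mathcal M_l$ is closed.* Let $C_p\to C$ with all $C_p$ in the class.

For $\mathcal S(E',\sigma',A)$, fix $\mathbf x$ and take a subsequence along which $L^{C_p}(\mathbf x)$ converges and the measures $M_{\mathbf x}$ converge weakly. Inequality (3) passes to the limit. Letting $t\to\infty$ identifies the limiting constant as $L^C(\mathbf x)$.

The argument for $\mathcal N(A)$ is the same, after first making the exponents converge.

For $\mathcal T(i,\kappa,A)$, the bound $At^{-1/A}$ passes to the limit and forces $\|L^{C_p}-L^C\|\to0$. The probability of each of the finitely many rank configurations converges, because ties have probability zero. So the second defining inequality also passes to the limit.

*Step 2: selection.* Let $C$ be the true copula. Then $\mathbb P(C\in\mathcal R_n)\to1$. For (R1) this is Lemma 1. For (R2) it is Lemma 2 together with $k=o(\bar k)$. For (R3), the Dvoretzky–Kiefer–Wolfowitz inequality bounds the failure probability by $2ne^{-J/50}\to0$.

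Suppose $C\in\mathcal M_l$ and work on the event $\{C\in\mathcal R_n\}$. By (R1) with $m=n$, all of $\mathcal R_n$ lies within $2n^{-1/2}\log^2n$ of $C$. By Step 1, for large $n$ the set $\mathcal R_n$ misses each of $\mathcal M_1,\dots,\mathcal M_l$ that does not contain $C$. By induction $C\in\mathcal R_{n,j}$ for $j\le l$, and so $\mathcal R_{n,l}\subset\mathcal M_l$. Thus
$$C\in\mathcal M_l\quad\Longrightarrow\quad\mathbb P\big(C,\widehat C\in\mathcal R_n\cap\mathcal M_l\big)\to1.\tag{7}$$

*Step 3: parts (i) and (ii).* Let $C,\widehat C\in\mathcal R_n$. For $1\le t\le n$, put $m=\lceil n/t\rceil$ and $a=n/(tm)\in[1/2,1]$. By (1), $L_t(\mathbf x)=a^{-1}L_{n/m}(a\mathbf x)$ for every copula. Use (R1) in this range, and the bound $d$ for $t>n$. This gives
$$\|\check L_t-L_t\|\le\epsilon_n\sqrt t\quad(t\ge1),\qquad\epsilon_n=(4\log^2n+d)/\sqrt n.$$

We may assume $\gamma<\omega$. Take $\eta$ from Lemma 3. There is a listed class $\mathcal S(E',\sigma',A')$ that contains $C$, with $E\subset E'\subset E^\eta$ and $\sigma-\eta\le\sigma'\le\sigma$. By (7), it also contains $\widehat C$ with probability tending to one. For each $\mathbf x$, apply Lemma 3 to
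$$g(v)=\{\check L_{e^v}(\mathbf x)-L_{e^v}(\mathbf x)\}/(2A').$$
Its constants do not depend on $\mathbf x$, and $\epsilon_n^{\omega-\gamma}\lesssim n^{-\omega/2+\gamma}$. This proves (i) and (ii).

*Step 4: part (iii).* Take a positive rational $\kappa'\in(\kappa-\gamma,\kappa]$. Then $C\in\mathcal T(i,\kappa',A)$ for some $A$. On the event in (7), constraint (R3) shows that more than half of the block estimates lie within $Am_n^{-\kappa'/2}$ of $L$. The same is true with $\check L$ in place of $L$. Some block has both properties, so $\|\check L-L\|\le2Am_n^{-\kappa'/2}\lesssim n^{-\kappa/2+\gamma}$. ∎

### 4.5 Proof of Theorem 2 and Corollary 1

We have
$$\overline L_k-L=(\widehat L_k-L_{n/k})-(\check L_{n/k}-L_{n/k})+(\check L-L).$$
By Lemma 2, it suffices to verify (5) and to show that the last two terms are $o_{\mathbb P}(k^{-1/2})$ uniformly on $[0,T]^d$. By (1), we may do both on $[0,1]^d$ at the level $t_n=n/\{(T+1)k\}$.

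*Case (a).* The last two terms are negligible by Theorem 1(i) and (ii). By (3) and the Lipschitz condition, the left-hand side of (5) is
$$O\Big(\sup_{\rho\in E}t_n^{\operatorname{Re}\rho}+\sqrt k\,t_n^{-\sigma}\Big).$$
This tends to zero because $\kappa<\omega\le2\sigma/(1+2\sigma)$.

*Case (b).* Put $t_0=n/\bar k$, so that $t_n/t_0\to\infty$. By regular variation, $\sup_{t\ge t_0}\alpha(t)\beta(t)=O(\bar k^{-1/2})$. So Proposition 1(iii) gives $C\in\mathcal N(A)$ for some $A$. Let $\rho$ and $M$ be as in the definition of that class.

At level $t_0$, the Lipschitz property of $L_{t_0}$ and $L$ gives
$$t_0^\rho|M(\mathbf x)-M(\mathbf y)|\le2|\mathbf x-\mathbf y|_1+2A\bar k^{-1/2}.$$
Hence
$$|(L_{t_n}-L)(\mathbf x)-(L_{t_n}-L)(\mathbf y)|\le2(t_n/t_0)^\rho|\mathbf x-\mathbf y|_1+4A\bar k^{-1/2},$$
which proves (5).

By (7), we may assume $C,\widehat C\in\mathcal R_n\cap\mathcal N(A)$. Let $\delta=(k\bar k)^{-1/4}$, so that $\bar k^{-1/2}=o(\delta)$ and $\delta=o(k^{-1/2})$. For fixed $\mathbf x$ and all $s\ge1$,
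$$\check L_{st_0}(\mathbf x)-L_{st_0}(\mathbf x)=c+b(s)+O(\delta),\qquad b(s)=p_1s^{\rho_1}+p_2s^{\rho_2},$$
where $c=\check L(\mathbf x)-L(\mathbf x)$ and $\rho_1,\rho_2\in[-A,-1/A]$. By (R2) and (1), the numbers $y_j=c+b(2^j)$ are $O(\delta)$ for $j=0,1,2$. With $q_l=2^{\rho_l}$,
$$(1-q_1)(1-q_2)\,c=y_2-(q_1+q_2)y_1+q_1q_2y_0.$$
So $c$, $b(1)$ and $b(2)$ are all $O(\delta)$. Next,
$$b(s)=b(1)s^{\rho_2}+\{b(2)-q_2b(1)\}\frac{s^{\rho_1}-s^{\rho_2}}{q_1-q_2},$$
where the last term is absent if $\rho_1=\rho_2$. By the mean value theorem, the fraction is at most $2^As^{-1/A}\log_2s$. Thus $b(s)=O(\delta)$ uniformly in $s\ge1$ and $\mathbf x$. This completes the proof of Theorem 2.

For Corollary 1, note that $L$ is homogeneous. The process in question is therefore the image of $\sqrt k(\overline L_k-L)$ under the linear map
$$z\mapsto\sum_jK(a_j)a_j^{-1}z(a_j\,\cdot)\Big/\sum_jK(a_j).$$
Since $K(u)/u=O(u^{\varepsilon-1})$, these maps are uniformly bounded. For continuous $z$ they converge uniformly to $\int_0^1K(u)u^{-1}z(u\,\cdot)\,du$, by dominated convergence. The process $Z_L$ is continuous, so the extended continuous mapping theorem applies. ∎

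### 4.6 Proof of Theorem 3

*Step 1: a perturbation that is hard to detect.* Let $\Xi$ be the real Banach space of triples $\xi=(c,\nu,r)$. Here $c\in\mathbb R$, $\nu$ is a complex measure on $E$, and $r$ is a real Borel function on $[0,\infty)$ with $|r|_\sigma=\sup e^{\sigma v}|r(v)|<\infty$. The norm is $|\xi|=|c|+|\nu|(E)+|r|_\sigma$. Put
$$g_\xi(v)=c+\operatorname{Re}\int e^{\rho v}\nu(d\rho)+r(v),\qquad|g|_2^2=\int_0^\infty g(v)^2e^{-v}dv.$$
We claim that for $0<\epsilon\le1$ there is a $\xi$ with
$$|\xi|\le2,\qquad|g_\xi|_2\le\epsilon,\qquad c\ge\epsilon^\omega/3.\tag{8}$$

Let $\Pi(\xi)=|g_\xi|_2/\epsilon+|\nu|(E)+|r|_\sigma$ and $V=\sup\{c:\Pi(\xi)\le1\}$. Since $|c|\le\Pi(\xi)$, we have $0<V\le1$, and it suffices to show $V>\epsilon^\omega/3$. By the Hahn–Banach theorem, there are a real function $f$ and a linear functional $\Lambda$ such that, for all $\xi$,
$$c=\int_0^\infty g_\xi f\,e^{-v}dv+\Lambda(\nu,r),\qquad|f|_2\le V/\epsilon,\qquad|\Lambda(\nu,r)|\le V\{|\nu|(E)+|r|_\sigma\}.$$

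The function $H(\zeta)=\int_0^\infty f(v)e^{(\zeta-1)v}dv$ is analytic for $\operatorname{Re}\zeta<1/2$, and bounded for $\operatorname{Re}\zeta\le1/2-\eta$. We test the identity on three kinds of triples.

- The triple $(1,0,0)$ gives $H(0)=1$.
- Point masses $\nu$ with arbitrary phase give $|H|\le V$ on $E$.
- The functions $r(v)=\operatorname{Re}e^{is+\zeta v}$, $s\in\mathbb R$, give $|H|\le V$ on the line $\operatorname{Re}\zeta=-\sigma$.

By Plancherel's theorem, the integral of $|H|^2$ over the line $\operatorname{Re}\zeta=1/2-\eta$ is at most $2\pi V^2/\epsilon^2$.

Apply (4) at $0$ in the domain $\{-\sigma<\operatorname{Re}\zeta<1/2-\eta\}\setminus E$, with $0<\eta\le1/4$. The probability $p$ of exit on the right satisfies $(1-2\eta)p\le\omega\le p$. The exit law on that line is dominated by a Cauchy law whose density is at most $4/\pi$. Jensen's inequality gives
$$0\le(1-p)\log V+\frac p2\log\frac{8V^2}{p\,\epsilon^2}.$$
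Letting $\eta\downarrow0$ yields $V\ge(\omega/8)^{\omega/2}\epsilon^\omega\ge\epsilon^\omega/\sqrt8$. This proves (8).

*Step 2: copulas.* Let $d=2$ and $s=u_1+u_2$. Define a density $p_0$ on $[0,1]^2$ by
$$p_0(\mathbf u)=\begin{cases}2u_1u_2/s^3&\text{on }[0,\frac12]^2,\\ 1&\text{on }(\frac12,1]^2,\\ 2\{1-(1+2\min(u_1,u_2))^{-2}\}&\text{elsewhere.}\end{cases}$$
Its margins are uniform, and its cdf equals $u_1u_2/s$ on $[0,\frac12]^2$.

Fix $\phi\in C_c^\infty(0,1)$ with integral one, and $\chi\in C_c^\infty(\frac14,\frac34)$ with $\chi(\frac12)=1$. Extend $g_\xi$ by zero to $v<0$ and put
$$\tilde g=g_\xi*\phi,\qquad\psi_\xi(\mathbf u)=s\,\chi(u_1/s)\,\tilde g\big(\log\tfrac1{2s}\big).$$
The function $\psi_\xi$ vanishes for $s\ge1/2$ and on the boundary of the unit square. On its support $p_0\ge3/(8s)$, and
$$|\partial_1\partial_2\psi_\xi|\lesssim s^{-1}\sum_{l=0}^2\big|\tilde g^{(l)}\big(\log\tfrac1{2s}\big)\big|\lesssim|\xi|/s.$$
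So for $\xi$ in a small open ball $\Xi_0$ around zero, $p_\xi=p_0+\partial_1\partial_2\psi_\xi$ is a copula density with $p_\xi\ge p_0/2$.

In the coordinates $(s,u_1/s)$, the same bound and Minkowski's inequality give $\int(p_\xi-p_{\xi'})^2/p_0\lesssim|g_{\xi-\xi'}|_2^2$. Passing through the Hellinger distance, the laws of $n$ observations satisfy
$$d_{TV}(\mathbb P_\xi,\mathbb P_{\xi'})\lesssim\sqrt n\,|g_{\xi-\xi'}|_2\le\sqrt n\,|\xi-\xi'|.\tag{9}$$

Now let $\mathbf x\in[0,1]^2$, $s=x_1+x_2$ and $t\ge4e$. Then
$$L_t(\mathbf x)=s-\frac{x_1x_2}s-s\chi(x_1/s)\Big\{c+\operatorname{Re}\int\Big(\frac t{2s}\Big)^\rho\phi^*(\rho)\,\nu(d\rho)+O(t^{-\sigma})\Big\},$$
where $\phi^*(\rho)=\int e^{-\rho u}\phi(u)\,du$. Since $E$ is symmetric, $S(E,\sigma)$ and the Lipschitz condition hold, with one constant $A$ on $\Xi_0$. The limit $L_\xi$ is smooth away from the origin, and $L_\xi(\mathbf x_0)=3/2-2c$.

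For $d>2$ we add coordinates. The event $\Omega_1=\{U^{(1)}>\frac12,\,U^{(2)}>\frac12\}$ has probability $1/4$ for every $\xi$. Given $(U^{(1)},U^{(2)})$, draw $U^*$ uniformly from $(0,\frac14)$ on $\Omega_1$, and uniformly from $(\frac14,1)$ otherwise. For $j\ge3$, set $U^{(j)}=U^*-(j-3)/(4d)$ modulo $1$. These variables are uniform, and the events $\{U^{(j)}<1/(4d)\}$, $j\ge3$, are disjoint subsets of $\Omega_1$. So $x_3+\dots+x_d$ is added to $L_t$ for $t\ge4d$, and (9) is unchanged. We take $X^{(j)}=1-U^{(j)}$.

*Step 3: conclusion.* For (i), suppose that tightness holds at every $\xi\in\Xi_0$. Then $\Xi_0$ is the union, over integers $R$, of the sets
$$\big\{\xi:\ \mathbb P_\xi\big(\sqrt k\,|Y_n-L_\xi(\mathbf x_0)|\le R\big)\ge\tfrac34\text{ for all }n\big\}.$$
By (9) these sets are closed in $\Xi_0$. By Baire's theorem, one of them contains a closed ball with some centre $\xi_0$ and radius $2\delta$.

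Let $\xi_n$ satisfy (8) with $\epsilon=n^{-1/2}$. After decreasing $\delta$, (9) shows that the laws at $\xi_0$ and $\xi_0+\delta\xi_n$ are at total variation distance less than $1/2$ for all $n$. The two corresponding events of probability at least $3/4$ must therefore intersect. This gives $\frac23\delta n^{-\omega/2}\le2R/\sqrt k$ for all $n$, contradicting $\limsup k/n^\omega=\infty$.

For (ii), write $\xi_n=(c,\nu_1+\nu_2,r)$ with $\nu_l$ carried by $E_l$. For small fixed $\delta$, the triples $\delta(c,\nu_1,r)$ and $\delta(0,-\nu_2,0)$ give copulas in $\mathcal S(E_1,\sigma,A)$ and $\mathcal S(E_2,\sigma,A)$ respectively. Their difference is $\delta\xi_n$. So the two laws are at distance less than $1/2$, while the two values of $L(\mathbf x_0)$ differ by at least $\frac23\delta n^{-\omega/2}$. The claim follows with the constant $\delta/3$. ∎

### 4.7 Proof of Proposition 3

The logistic component was treated in Section 3, and $L$ is smooth as required. The Gaussian component contributes to $L_{e^v}-L$ a multiple of
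$$b_{\mathbf x}(v)=e^vC_\theta(x_1e^{-v},x_2e^{-v}).$$
This vanishes if $x_1x_2=0$, so we assume $x_1,x_2>0$. Fix $0<\tau'<\tau$ and $0<\lambda'<\lambda<\pi/2$.

*Step 1: analytic continuation.* Let $\overline\Phi$ and $\varphi$ be the standard normal survival function and density, and define $q(v)$ by $\overline\Phi(q(v))=e^{-v}$. Uniformly for $|\arg q|\le\pi/2$,
$$\overline\Phi(q)=\varphi(q)q^{-1}\{1+O(|q|^{-2})\}$$
(Abramowitz and Stegun, 1964, 7.1.23). With $w=q^2/2$, the defining equation reads $v=w+\frac12\log(4\pi w)+O(1/|w|)$, with an analytic error term.

For large $v_0$ and $v$ in the sector $\Sigma=\{v_0+z:|\arg z|\le\lambda\}$, Rouché's theorem gives exactly one solution in the disc $|w-v|<|v|^{1/2}$. So $q$ extends analytically to $\Sigma$, with
$$q(v)^2=2v+O(\log|v|),\qquad q'(v)=\overline\Phi(q)/\varphi(q)\sim(2v)^{-1/2}.$$
In particular, $|\arg q'|<\pi/4$ on $\Sigma$ if $v_0$ is large.

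Put $v_j=v-\log x_j\in\Sigma$ and $q_j=q(v_j)$. The identity of Plackett (1954) gives
$$b_{\mathbf x}(v)=x_1x_2e^{-v}+e^v\int_0^\theta\exp\Big\{-\frac{(q_1+q_2)^2}{4(1+s)}-\frac{(q_1-q_2)^2}{4(1-s)}\Big\}\frac{ds}{2\pi\sqrt{1-s^2}}.$$
The difference $q_1-q_2$ is the integral of $q'$ along a horizontal segment, so $\operatorname{Re}(q_1-q_2)^2\ge0$. The real part of the exponent is therefore at most
$$-\frac{\operatorname{Re}(q_1^2+q_2^2)}{2(1+\theta)}=-\{1+o(1)\}\frac{\operatorname{Re}(v_1+v_2)}{1+\theta},$$
where the $o(1)$ is uniform as $v_0\to\infty$. Applying $x_j\partial/\partial x_j$ multiplies the integrand by $O(|v_1|+|v_2|)$. Since $2/(1+\theta)=1+\tau$, we conclude that, for large $v_0$,
$$|b_{\mathbf x}(v)|+\sum_jx_j|\partial b_{\mathbf x}(v)/\partial x_j|\lesssim e^{-\tau'\operatorname{Re}v}\qquad\text{on }\Sigma.\tag{10}$$

*Step 2: representation as a mixture.* We use a classical fact (Arendt *et al.*, 2011, Theorem 2.6.1 and its proof). Let $f$ be analytic and bounded on $\{|\arg z|<\lambda\}$. Then its Laplace transform $\hat f$ extends analytically, with $|\hat f(\zeta)|\lesssim\sup|f|/|\zeta|$ for $|\arg\zeta|\le\pi/2+\lambda'$. Moreover, for $z>0$ and $\delta>0$,
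$$f(z)=\frac1{2\pi i}\int e^{\zeta z}\hat f(\zeta)\,d\zeta,$$
where the integral runs along the two half-lines $\delta+\mathbb R_+e^{\pm i(\pi/2+\lambda')}$.

Apply this to $f_{\mathbf x}(z)=e^{\tau'z}b_{\mathbf x}(v_0+z)$ with $\delta<\tau'$, and substitute $\rho=\zeta-\tau'$. Fix an integer $\sigma\ge2$. The part of the contour with $\operatorname{Re}\rho<-\sigma$ contributes $O(e^{-\sigma v})$ for $v\ge v_0+1$. The remaining part is a mixture of the functions $e^{\rho v}$. It is carried by the closed triangle $E$ bounded by the two half-lines and the line $\operatorname{Re}\rho=-\sigma$.

The mixing measure is linear in $f_{\mathbf x}$, with total variation $\lesssim\sup|f_{\mathbf x}|$. So (10) gives both (3) and the Lipschitz condition; values $v\le v_0+1$ are absorbed by enlarging $A$. The triangle $E$ is solid, and it contains the logistic exponents $-1,\dots,-(\sigma-1)$.

As $\tau'\uparrow\tau$, $\delta\downarrow0$ and $\lambda'\uparrow\pi/2$, the triangle enters every neighbourhood of $[-\sigma,-\tau]$. By (6), $\liminf\omega(E,\sigma)\ge\omega([-\sigma,-\tau],\sigma)$. Now let $\sigma\to\infty$ and apply Proposition 1(ii), noting that $1+2\tau=(3-\theta)/(1+\theta)$. ∎
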